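\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\mass}{mass}

\begin{document}

\title[Correlated Gaussians for molecular bound states]{Stretched exponential approximation of molecular bound states by correlated Gaussians with applications to preconditioned inverse iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Schr\"odinger operator of $N$ electrons and clamped nuclei with Coulomb interaction. We show that every eigenfunction below the essential spectrum is approximated in $H^1$ by $n$ explicitly correlated Gaussians with error at most $C\exp(-cn^{1/(4N)})$, where the constants depend on the molecule and the state. Rates of the same type hold for even-tempered exponents and, with high probability, for random ones. The proof uses that preconditioned iterations only produce Gaussians whose exponents are the conductances of an electrical network. For a fixed molecule and a starting energy below the second point of the spectrum, a perturbed preconditioned inverse iteration finds an isolated ground state to accuracy $\varepsilon$ with $O(|\log\varepsilon|^{12N+5})$ operations on real numbers. For rational nuclear data, each eigenvalue below the essential spectrum is a polynomial-time computable number. Finally we prove a lower bound. It shows that for the ground state of a neutral molecule without Pauli constraint the exponent $1/(4N)$ cannot be raised above $1/N$.
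\end{abstract}

\maketitle

\section{Introduction}

Much of quantum chemistry comes down to the low eigenvalues of one elliptic operator. For $N$ electrons and nuclei of charges $Z_l$ at positions $R_l\in\R^3$ it reads, in suitable units,
\begin{equation}\label{eq:H}
H=-\Delta+V,\qquad V(x)=\sum_{i<j}\frac1{|x_i-x_j|}-\sum_{i=1}^N\sum_{l=1}^K\frac{Z_l}{|x_i-R_l|}.
\end{equation}
For small systems the eigenvalues are compared with spectroscopic data and are needed to many digits. One would therefore like to know how the cost grows with the number of digits when the molecule is fixed.

The obstacle is that the eigenfunctions are singular wherever particles meet, and that these singular sets intersect each other. Mixed Sobolev and Besov regularity leads to algebraic rates for sparse grids and wavelets \cite{ys10,fhs07,zeiser12,gh26}, and regularity in spectral Barron spaces is limited to finite order as well \cite{my26}. Weighted Sobolev estimates of every finite order are known \cite{amn23}.

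Many of the most accurate calculations use instead the explicitly correlated Gaussians of Boys and Singer \cite{boys60,singer60},
\begin{equation}\label{eq:ecg}
\exp\Big(-\sum_{i,j=1}^N M_{ij}\,(x_i-s_i)\cdot(x_j-s_j)\Big),\qquad M\ \text{positive definite},\quad s_i\in\R^3;
\end{equation}
see the survey \cite{mitroy13}. For the hydrogen atom, Kutzelnigg \cite{kutz94} and Braess \cite{braess95} showed that $n$ Gaussians give an error $\exp(-c\sqrt n)$. Further results for one-particle equations are in \cite{bcs14} and, for $hp$ elements, in \cite{mm19}. For several electrons the closest work is that of Scholz and Yserentant \cite{sy17}. They obtain arbitrary algebraic orders for anisotropic Gauss--Hermite functions, up to a small residual error. We know of no earlier bound on the number of Gaussians, or on the computational work, that is polynomial in $|\log\varepsilon|$ for a molecule with two or more electrons.

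Our starting point is the work of Rohwedder, Schneider and Zeiser \cite{rsz11}, see also \cite{drsz08,kn09,bkp26}. They run the preconditioned inverse iteration
\begin{equation}\label{eq:pinvit}
v'=v-P^{-1}\big(Av-\mu(v)v\big)
\end{equation}
in the function space itself, with $\mu$ the Rayleigh quotient of $A$, and allow a perturbation in each step (PPINVIT). As observed in \cite{sy17}, such a step can be carried out on Gaussians, because the Coulomb potential and the resolvent of the Laplacian are superpositions of Gaussians. However, each step multiplies the number of terms. A general sum of functions \eqref{eq:ecg} cannot be compressed to polylogarithmic length either, since too many narrow Gaussians are almost orthogonal.

The first aim of this paper is to show that the Gaussians which actually occur form a much smaller set. They have the form $\exp(-\sum_e a_er_e^2)$, where $r_e$ runs through the distances between the particles and all $a_e$ are \emph{nonnegative}. This sign condition survives the heat flow. It also implies that the whole family lies, after a natural scaling, within $\varepsilon$ of a space of dimension $O(|\log\varepsilon|^{4N})$. We deduce that every eigenfunction below the essential spectrum is approximated by $n$ correlated Gaussians with $H^1$ error
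\[
C\exp\big(-c\,n^{1/(4N)}\big).
\]
The Pauli principle is included, and the proof uses no regularity theory. We also obtain rates for two common ways of choosing the exponents, geometric progressions and random sampling.

The second aim is to turn this into a complexity bound. From a starting vector as in \cite{rsz11}, PPINVIT with a suitable coarsening computes an isolated ground state in $O(|\log\varepsilon|^{12N+5})$ operations on real numbers. For rational nuclear data, $p$ digits of any fixed eigenvalue below the essential spectrum can be computed on a Turing machine in time polynomial in $p$. All constants depend on the molecule, and we make no claim about their growth with $N$. The power of $|\log\varepsilon|$ in the number of Gaussians must in general grow linearly with $N$: for the ground state of a neutral molecule without Pauli constraint, at least $c|\log\varepsilon|^N$ functions \eqref{eq:ecg} are necessary.

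The paper is arranged as follows. Section \ref{sec:setting} fixes the operators and the family of Gaussians. The approximation theorems are stated and proved in Section \ref{sec:approx}. Section \ref{sec:inexact} treats inexact operator applications, coarsening and cost. The last section derives the lower bound from the cusps of the eigenfunctions.

\section{Operator formulation}\label{sec:setting}

We begin with the notation and the standing assumptions. Functions on $\R^{3N}$ are real valued unless stated otherwise. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2$, $\|\cdot\|_1$ for the norm of $H^1$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}$ and $H^1$. Distances between functions are measured in $H^1$.

The \emph{centres} $R_1,\dots,R_K$ are distinct and $Z_l\ge0$. Let $\mathcal E$ be the set of the $m=N(N-1)/2+NK$ pairs $e=ij$ with $i<j$ and $e=iR_l$. We put $z_e(x)=x_i-x_j$ or $z_e(x)=x_i-R_l$, respectively, and $r_e=|z_e|$. Then $V=\sum_e q_e/r_e$ with $q_e=1$ or $q_e=-Z_l$. Set
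\[
\sigma=1+16\Big(\sum_e|q_e|\Big)^2,\qquad P=\sigma-\Delta,\qquad A=H+\sigma=P+V.
\]
Hardy's inequality $\|v/r_e\|_0\le2\|\nabla v\|_0$ shows that $V:H^1\to L^2$ is bounded and that
\begin{equation}\label{eq:equiv}
\tfrac34\langle Pv,v\rangle\le\langle Av,v\rangle\le\tfrac54\langle Pv,v\rangle .
\end{equation}
We denote the corresponding norms by $\|\cdot\|_P$ and $\|\cdot\|_A$, and put $\mu(v)=\|v\|_A^2/\|v\|_0^2$. With this preconditioner the step \eqref{eq:pinvit} becomes $v'=P^{-1}(\mu(v)-V)v$.

Let $\Gamma$ be a group of permutations of the electrons and let $\mathcal S$ be the antisymmetrizer over $\Gamma$. It is an orthogonal projector in $L^2$ and in $H^1$. For the Pauli principle, $\Gamma$ permutes the electrons of equal spin. The trivial group is also allowed. Let $\mathcal O$ be the group of isometries of $\R^3$ that fix every centre, acting on all electrons at once, and let
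\[
X=\{v\in H^1:\ \mathcal Sv=v,\ v\text{ is invariant under }\mathcal O\}.
\]
The second condition costs no generality. After adding at most three centres of charge zero, which does not change $H$, the centres are not coplanar and $\mathcal O$ is trivial. For invariant states no additional centres are needed.

\begin{definition}
Consider $H$ as a self-adjoint operator in the $L^2$ closure of $X$. Let $\Sigma$ be the infimum of its essential spectrum, and let $\lambda_1\le\lambda_2\le\dots$ be its eigenvalues below $\Sigma$, with orthonormal eigenfunctions $u_1,u_2,\dots$. A \emph{bound state} is an eigenfunction $u\in X$ for one of these eigenvalues.
\end{definition}

Neutral molecules and positive ions have bound states by Zhislin's theorem \cite{zhislin60}.

Next we introduce the Gaussians. For $a\in[0,\infty)^{\mathcal E}$ let $B$ be the $N\times K$ matrix with entries $a_{iR_l}$. Let $M$ be the symmetric $N\times N$ matrix with $M_{ij}=-a_{ij}$ for $i<j$ and $M\one=B\one$, where $\one$ is a vector of ones. Put $D=\diag(B^T\one)$. If $x$ and $R$ are regarded as matrices with three columns, then
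\begin{equation}\label{eq:form}
\sum_ea_er_e^2=\tr\big(x^TMx-2x^TBR+R^TDR\big).
\end{equation}

\begin{definition}
Let $\mathcal A$ be the set of all $a\in[0,\infty)^{\mathcal E}$ for which $B\one$ has positive entries. For $a\in\mathcal A$ put
\[
|a|=\tr M,\qquad \ell(a)=\frac1{\min_i(B\one)_i},\qquad
g_a=\exp\Big(-\sum_ea_er_e^2\Big),\qquad \hat g_a=\frac{g_a}{(1+\ell(a))^N}.
\]
For $T\ge1$ let $\mathcal A_T=\{a\in\mathcal A:\ |a|\le T,\ \ell(a)\le T\}$.
\end{definition}

We have $a_e\le|a|$ for all $e$. The matrix $M$ is a graph Laplacian plus $\diag(B\one)$, so its eigenvalues are at least $1/\ell(a)$. Hence $g_a$ is a function \eqref{eq:ecg} times a factor in $(0,1]$. It is invariant under $\mathcal O$, and permutations of the electrons map the family $\{\hat g_a\}$ to itself.

The letters $c$ and $C$ denote positive constants whose value may change. They may depend on $N$, the centres, the charges, $\Gamma$, and the bound state or starting vector under consideration. They never depend on $a$ or on an accuracy parameter.

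\section{Approximation of bound states by correlated Gaussians}\label{sec:approx}

This section contains the two approximation results, Theorems \ref{thm:main} and \ref{thm:explicit}. The first says that one sequence of Gaussians serves for all charges and all bound states.

\begin{theorem}\label{thm:main}
There is a sequence $a^1,a^2,\dots$ in $\mathcal A$, depending only on $N$ and the centres, such that every bound state $u$ satisfies
\[
\dist\big(u,\spn\{g_{a^1},\dots,g_{a^n}\}\big)\le C\exp\big(-c\,n^{1/(4N)}\big)\qquad\text{for all }n\ge1.
\]
\end{theorem}

In practice the exponents are often taken from a geometric progression, which is called even-tempered, or are generated at random \cite{ams86,mitroy13}. For an integer $k\ge1$ let
\[
\Xi_k=\{e^{j/k}:\ j\in\mathbb Z,\ |j|\le k^2\}.
\]

\begin{theorem}\label{thm:explicit}
Let $u$ be a bound state.
\begin{itemize}
\item[(i)] The distance from $u$ to $\spn\{g_a:a\in\Xi_k^{\mathcal E}\}$ is at most $Ce^{-ck}$.
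\item[(ii)] Let $n\ge k^{m+4N}$, and let the numbers $\log a^i_e$, $1\le i\le n$, $e\in\mathcal E$, be independent and uniformly distributed in $[-k,k]$. With probability at least $1-Ce^{-ck}$, the distance from $u$ to $\spn\{g_{a^1},\dots,g_{a^n}\}$ is at most $Ce^{-ck}$.
\end{itemize}
\end{theorem}

Since $\#\Xi_k=2k^2+1$, the error in (i) decays exponentially in the square root of the number of exponents per pair, just as for the hydrogen atom. All bounds remain true if $\mathcal S$ is applied to the spaces. By the min-max principle, bounds of the same form then hold for the error of the $j$-th Ritz value, for fixed $j$ with $\lambda_j<\Sigma$ and large $n$ or $k$.

We first treat the model case in which the function to be approximated is a single Gaussian. The bound states are reduced to this case afterwards.

\subsection{The model case of a single Gaussian}

We write $\aco$ for the absolutely convex hull. For a nonempty absolutely convex set $Y\subset H^1$, in particular for a subspace, put
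\[
\delta(Y)=\sup_{a\in\mathcal A}\dist(\hat g_a,Y).
\]

Very narrow and very wide Gaussians contribute little to this supremum. Indeed, write $\ell=\ell(a)$. The largest eigenvalue of $M$ is at least $|a|/N$, and $|a|\ell\ge1$. Therefore
$\det M\ge N^{-1}|a|\ell^{1-N}\ge N^{-1}(1+|a|)(1+\ell)^{-N}$. Gaussian integration gives
$\|g_a\|_1^2\le(\pi/2)^{3N/2}(1+3|a|)(\det M)^{-3/2}$, and so
\begin{equation}\label{eq:norm}
\|\hat g_a\|_1\le C\big((1+|a|)(1+\ell(a))\big)^{-1/4}.
\end{equation}
Consequently
\begin{equation}\label{eq:trunc}
\delta(Y)\le CT^{-1/4}+\sup_{a\in\mathcal A_T}\dist(g_a,Y)\qquad\text{for all }T\ge1.
\end{equation}
For $a\in\mathcal A_T$ the definitions also give the pointwise bounds
\begin{equation}\label{eq:pointwise}
g_a(x)\le Ce^{-|x|^2/(2T)},\qquad|\nabla g_a(x)|\le CT(1+|x|)g_a(x).
\end{equation}

The next lemma uses the sign of the exponents. Its proof divides the configuration space according to minimal spanning trees, in the manner of Hepp's sectors in renormalization theory \cite{hepp66}.

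\begin{lemma}\label{lem:width}
For $0<\delta\le1/2$ there is a subspace $Y\subset H^1$ with $\delta(Y)\le\delta$ and $\dim Y\le C|\log\delta|^{4N}$.
\end{lemma}

\begin{proof}
By \eqref{eq:trunc} it suffices to find, for large $T$, a space of dimension $O((\log T)^{4N})$ within distance $C/T$ of every $g_a$ with $a\in\mathcal A_T$. The map $Jv=(v,\nabla v)$ is an isometry of $H^1$ onto a closed subspace of $(L^2)^{1+3N}$. We may approximate $Jg_a$ in the larger space and then project orthogonally.

Let $\rho=T^{-N-1}$ and $U=\{x:\rho\le r_e(x)\le1/\rho\text{ for all }e\}$. By \eqref{eq:pointwise},
\[
\int_{\R^{3N}\setminus U}|Jg_a|^2\le CT^3\int_{\R^{3N}\setminus U}e^{-|x|^2/(2T)}
\le CT^{3+3N/2}\Big(\rho^3T^{-3/2}+e^{-1/(16\rho^2T)}\Big)\le CT^{-2}.
\]
So we use the approximation zero outside $U$.

Identify all centres with one vertex $0$. Then $\mathcal E$ is the edge set of a connected multigraph on $\{0,\dots,N\}$. For a spanning tree $\mathcal T$, the vectors $z_f$, $f\in\mathcal T$, are affine coordinates on $\R^{3N}$. For every edge $e$,
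\begin{equation}\label{eq:path}
z_e=\text{const}+\sum_f\pm z_f,
\end{equation}
where $f$ runs through the at most $N$ edges of the tree path that joins the ends of $e$. If $\mathcal T$ minimizes $\sum_{f\in\mathcal T}r_f(x^0)$, then $r_f(x^0)\le r_e(x^0)$ for all these $f$, because otherwise $f$ could be exchanged for $e$.

Cover the shell $\{y\in\R^3:\rho\le|y|\le1/\rho\}$ by $O(\log T)$ balls with centres $y$ in the shell and radii $|y|/(8N)$. A \emph{cell} is given by a tree $\mathcal T$ and one such centre $y_f$ for each $f\in\mathcal T$. It consists of the $x$ with $|z_f(x)-y_f|\le|y_f|/(8N)$ for all $f\in\mathcal T$. We keep only those cells which contain a point $x^0\in U$ at which their tree is minimal. They cover $U$, and there are $O((\log T)^N)$ of them.

Fix such a cell, and let $\zeta\in\mathbb C^{3N}$ satisfy $|z_f(\zeta)-y_f|\le|y_f|/(4N)$ for all $f\in\mathcal T$. Since $|y_f|\le\frac87r_f(x^0)$, we have $|z_f(\zeta)-z_f(x^0)|\le r_f(x^0)/(2N)$. Then \eqref{eq:path} gives $|z_e(\zeta)-z_e(x^0)|\le r_e(x^0)/2$ for every $e$. It follows that
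\[
\operatorname{Re}\big(z_e(\zeta)\cdot z_e(\zeta)\big)=|\operatorname{Re}z_e(\zeta)|^2-|\operatorname{Im}z_e(\zeta)|^2\ge0.
\]
All $a_e$ are nonnegative, so the entire function $g_a$ satisfies $|g_a(\zeta)|\le1$. Hence $|Jg_a(\zeta)|\le CT/\rho$.

Let $\bar x$ be the point with $z_f(\bar x)=y_f$ for $f\in\mathcal T$. For $x$ in the cell, the last bound holds at $\zeta=\bar x+s(x-\bar x)$ for all complex $|s|\le2$. By Cauchy's estimate, the Taylor polynomial of $Jg_a$ of degree $p$ at $\bar x$ has error at most $CT\rho^{-1}2^{-p}$ on the cell. Partition $U$ into subsets of the cells and use these polynomials on the pieces. As $U$ has volume at most $C\rho^{-3N}$, a degree $p=O(\log T)$ gives an $L^2$ error at most $1/T$. The partition does not depend on $a$, and the piecewise polynomials form a space of dimension $O((\log T)^Np^{3N})$.
\end{proof}

Call a finite sequence in $H^1$ \emph{$\eta$-independent} if each member has distance greater than $\eta$ from the span of its predecessors. The following volume argument is known from the theory of reduced bases \cite{dpw13}.

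\begin{lemma}\label{lem:independent}
For $0<\eta\le1/2$, an $\eta$-independent sequence of functions $\hat g_a$ has at most $C|\log\eta|^{4N}$ members.
\end{lemma}

\begin{proof}
By \eqref{eq:norm} there is $C_0\ge1$ with $\|\hat g_a\|_1\le C_0$ for all $a$. Let $\delta=\eta^2/(2C_0)$ and let $d\ge1$ be an integer bound for the dimension in Lemma \ref{lem:width}. Suppose that there is an $\eta$-independent sequence of length $2d$. Let $s_1\ge\dots\ge s_{2d}$ be the singular values of the map $\R^{2d}\to H^1$ with these columns. Gram--Schmidt orthogonalization shows that $\prod_is_i^2>\eta^{4d}$. On the other hand,
\[
\sum_{i\le d}s_i^2\le2dC_0^2,\qquad\sum_{i>d}s_i^2\le2d\delta^2,
\]
the latter because all columns are within $\delta$ of a space of dimension at most $d$. The inequality of the arithmetic and geometric means gives $\prod_is_i^2\le(2C_0\delta)^{2d}=\eta^{4d}$, a contradiction.
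\end{proof}

For prescribed exponents we use analyticity in $\log a$.

\begin{lemma}\label{lem:explicit}
The set $Y_k=2^{km}\aco\{g_a:a\in\Xi_k^{\mathcal E}\}$ satisfies $\delta(Y_k)\le Ce^{-ck}$. The random space of Theorem \ref{thm:explicit}(ii) satisfies the same bound with probability at least $1-Ce^{-ck}$.
\end{lemma}

\begin{proof}
Let $1\le T\le e^k$ and $a\in\mathcal A_T$. Put $\tilde a_e=\max\{a_e,e^{-k}\}$, so that $\log\tilde a\in[-k,k]^m$. Since $\partial g_a/\partial a_e=-r_e^2g_a$, the bounds \eqref{eq:pointwise} give $\|g_a-g_{\tilde a}\|_1\le CT^{N+3}e^{-k}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\dist(g_{\tilde a},Y)\le CT^{N+3}e^{-\alpha k}
\end{equation}
for the set $Y$ in question and some fixed $0<\alpha\le1$. The assertion then follows from \eqref{eq:trunc} with $T=e^{\alpha k/(N+4)}$.

Let $G(s)=\exp(-\sum_ee^{s_e}r_e^2)$ for $s\in\mathbb C^m$ with $|\operatorname{Re}s_e-\log\tilde a_e|\le3$ and $|\operatorname{Im}s_e|\le3/2$. There $|e^{s_e}|\le C\tilde a_e$ and $\operatorname{Re}e^{s_e}\ge c\tilde a_e$. By \eqref{eq:pointwise}, $G$ is holomorphic with values in complex $H^1$, and $\|G(s)\|_1\le CT^{N+3}$.

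For $Y_k$, choose a unit cube with integer vertices in $[-k,k]^m$ that contains $\log\tilde a$. Let $I_e$ be polynomial interpolation in $s_e$ at the $k+1$ equidistant nodes of the corresponding side. The nodal polynomial is bounded by $1$ on that side. The divided-difference form of the remainder and Cauchy's estimate with radius $3/2$ thus give, on the cube,
\[
\Big\|\prod_{e\in\mathcal E'}(\mathrm{Id}-I_e)\,G\Big\|_1\le CT^{N+3}(2/3)^k\qquad\text{for }\emptyset\ne\mathcal E'\subset\mathcal E.
\]
Expanding $\prod_eI_e=\prod_e(\mathrm{Id}-(\mathrm{Id}-I_e))$, we obtain the same bound for the error of the tensor product interpolant. The $j$-th Lagrange polynomial is bounded by $\binom kj$, so the values of the interpolant lie in $Y_k$. This proves \eqref{eq:goal}.

In the random case we may assume that $k$ is large. Let $\eta=e^{-\beta k}$ with a small constant $\beta$. Let $\chi_i=1$ if $\hat g_{a^i}$ has distance greater than $\eta$ from the span of its predecessors, and $\chi_i=0$ otherwise. By Lemma \ref{lem:independent}, $\sum_i\chi_i\le d:=C(\beta k)^{4N}$. Let $\pi_i$ be the conditional probability that $\chi_{i+1}=1$, given $a^1,\dots,a^i$, where $a^{n+1}$ denotes one further sample. The sequence $\pi_i$ is nonincreasing. The conditional expectation of $2^{-\chi_{i+1}}e^{\pi_i/2}$ is at most $1$, so the product of these variables over $0\le i<n$ has expectation at most $1$. Markov's inequality gives
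\[
\mathbb P(\pi_n>\pi_*)\le2^de^{-n\pi_*/2},\qquad\text{where }\ \pi_*=\frac12\Big(\frac h{2k}\Big)^m,\quad h=\frac1{16m}.
\]
Since $n\pi_*\ge ck^{4N}$, this probability is at most $e^{-ck}$ if $\beta$ is small.

Suppose that $\pi_n\le\pi_*$, and let $Y$ be the random space. Take a cube $Q\subset[-k,k]^m$ of side $h$ that contains $\log\tilde a$. On at least half of $Q$ we then have $\dist(G(s),Y)\le CT^N\eta$. Let $f(s)$ be the $H^1$ inner product of $G(s)$ with a unit vector orthogonal to $Y$. Its Taylor polynomial of degree $p$ at the centre of $Q$ has error at most $CT^{N+3}h^p$ on $Q$. The Remez inequality of Brudnyi and Ganzburg \cite{bg73} states that
$\sup_Q|\psi|\le(4m|Q|/|Q'|)^p\sup_{Q'}|\psi|$
for real polynomials $\psi$ of degree at most $p$ and sets $Q'\subset Q$ of positive measure. Hence
\[
\sup_Q|f|\le CT^{N+3}(8m)^p(\eta+h^p).
\]
For the largest $p$ with $h^p\ge\eta$ the right side is at most $CT^{N+3}2^{-p}$, which gives \eqref{eq:goal}.
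\end{proof}

\subsection{Reduction of bound states to the model case}

We now show that the operators in \eqref{eq:pinvit} respect the family $\{g_a\}$. One may think of $a_e$ as the conductance of the edge $e$. The heat flow attaches a resistor to each electron and then eliminates the old nodes. That such an elimination produces a network again is the classical fact behind Kron reduction \cite{db13}. We need it together with a bound for the prefactor.

\begin{lemma}\label{lem:heat}
For $a\in\mathcal A$ and $t>0$ we have $e^{t\Delta}g_a=\kappa g_{a'}$, where $a'\in\mathcal A$ and $\kappa$ depend continuously on $(t,a)$, and
\[
\ell(a')\le\ell(a)+4t,\qquad0<\kappa\le(1+4t|a|)^{-3/2}.
\]
\end{lemma}

\begin{proof}
Put $s=4t$ and $W=(I+sM)^{-1}$. The matrix $I+sM$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So all entries of $W$ are nonnegative. Gaussian integration in \eqref{eq:form} gives
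\[
e^{t\Delta}g_a=(\det W)^{3/2}\exp\Big(-\tr\big(x^TM'x-2x^TB'R+R^T(D-sB^TWB)R\big)\Big)
\]
with $M'=WM=(I-W)/s$ and $B'=WB$. The off-diagonal entries of $M'$ are nonpositive, the entries of $B'$ are nonnegative, and $M'\one=B'\one$. Hence $M'$ and $B'$ belong to a vector $a'\in[0,\infty)^{\mathcal E}$.

Write $\ell=\ell(a)$. Entrywise we have $(I+sM)\one\ge(1+s/\ell)\one$, hence $W\one\le(1+s/\ell)^{-1}\one$ and $M'\one\ge(\ell+s)^{-1}\one$. This shows that $a'\in\mathcal A$ and $\ell(a')\le\ell+s$.

With $D'=\diag(B^TW\one)$ and $\Lambda=D-D'-sB^TWB$ the prefactor is
\[
\kappa=(\det W)^{3/2}\exp\big(-\tr R^T\Lambda R\big).
\]
The symmetric matrix $\Lambda$ has nonpositive off-diagonal entries, and $\Lambda\one=B^T(I-W-sWM)\one=0$. So $\Lambda$ is a graph Laplacian and is positive semidefinite. Finally, $\det(I+sM)\ge1+s|a|$.
\end{proof}

Multiplication of $g_a$ by $e^{-br_e^2}$, $b\ge0$, adds $b$ to $a_e$. This does not increase $\ell(a)$, and it makes $|a|\ge b$. Since $e^{-\sigma t}(1+4t)^N\le C(1+t)^{-2}$, Lemma \ref{lem:heat} yields
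\begin{equation}\label{eq:atom}
e^{-tP}\big(e^{-br_e^2}\hat g_a\big)=\vartheta\,\hat g_{a''},\qquad a''\in\mathcal A,\quad0<\vartheta\le C(1+t)^{-2}(1+4tb)^{-3/2}.
\end{equation}
Let $\mathcal K$ be the $H^1$ closure of $\aco\{\hat g_a:a\in\mathcal A\}$. It is bounded by \eqref{eq:norm}, and $\dist(v,Y)\le\delta(Y)$ for all $v\in\mathcal K$.

\begin{lemma}\label{lem:bounded}
The operators $P^{-1}$ and $P^{-1}V$ map $\mathcal K$ into $C\mathcal K$.
\end{lemma}

\begin{proof}
Both operators are bounded on $H^1$, so it suffices to apply them to $\hat g_a$. We use
\begin{equation}\label{eq:integrals}
P^{-1}=\int_0^\infty e^{-tP}\,dt,\qquad\frac1r=\frac1{\sqrt\pi}\int_0^\infty e^{-br^2}b^{-1/2}\,db .
\end{equation}
By Tonelli's theorem and \eqref{eq:atom}, $P^{-1}(\hat g_a/r_e)$ is an integral of functions $\hat g_{a''}$ against a positive measure of total mass at most
\begin{equation}\label{eq:mass}
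C\int_0^\infty\!\!\int_0^\infty\frac{b^{-1/2}\,db\,dt}{(1+t)^2(1+4tb)^{3/2}}=C\int_0^\infty\frac{t^{-1/2}\,dt}{(1+t)^2}<\infty.
\end{equation}
The integral therefore converges in $H^1$ and lies in $C\mathcal K$. For $P^{-1}\hat g_a$ use \eqref{eq:atom} with $b=0$.
\end{proof}

The finite sums of Gaussians $g_a$ that belong to $X$ are dense in $X$. To see this, take $R_1$ as the origin. Forward difference quotients in $a$ show that the closed span of the $g_a$ contains $\psi\,e^{-|x|^2}$ for every polynomial $\psi$ in the $r_e^2$. The products $x_i\cdot x_j$ and $x_i\cdot R_l$ are affine functions of the $r_e^2$. By the first fundamental theorem of invariant theory for the orthogonal group, they generate all $\mathcal O$-invariant polynomials. Now approximate $v\in X$ in $H^1$ by a polynomial times $e^{-|x|^2}$, average over $\mathcal O$, and apply $\mathcal S$.

\begin{lemma}\label{lem:transfer}
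For every bound state $u$ there are constants $C$ and $\theta>0$ with the following property. If $Y$ is absolutely convex, $0<\delta\le1$ and $\delta(Y)\le\delta$, then
\[
\dist(u,C\delta^{-1}Y)\le C\delta^\theta.
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the eigenvalue of $u$. Choose $\lambda<\lambda'<\Sigma$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues not exceeding $\lambda'$. For $f_1,\dots,f_d\in X$ define
\[
\tilde Hv=(H-\lambda)v+(\lambda'-\lambda_1)\sum_{i=1}^d(v,f_i)f_i .
\]
If $f_i=u_i$, then $\langle\tilde Hv,v\rangle\ge(\lambda'-\lambda)\|v\|_0^2$ on $X$. By \eqref{eq:equiv} we also have $\langle\tilde Hv,v\rangle\ge\frac34\|v\|_P^2-C\|v\|_0^2$. A convex combination of the two inequalities gives $\langle\tilde Hv,v\rangle\ge c\|v\|_P^2$ on $X$. This is stable under small changes of the $f_i$. We may therefore choose the $f_i\in X$ to be finite sums of Gaussians.

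For small $\omega>0$ the operator $F=\mathrm{Id}-\omega P^{-1}\tilde H$ maps $X$ to itself, with norm at most some $\rho\in(0,1)$ with respect to $\|\cdot\|_P$. We have
\[
P^{-1}\tilde Hv=v+P^{-1}(V-\lambda-\sigma)v+(\lambda'-\lambda_1)\sum_i(v,f_i)P^{-1}f_i .
\]
Lemma \ref{lem:bounded} thus gives $F\mathcal K\subset C_1\mathcal K$ for some $C_1\ge2$. Moreover $\tilde Hu$ is a linear combination of the $f_i$, so $f=u-Fu=\omega P^{-1}\tilde Hu$ belongs to $C\mathcal K$. Hence the functions
\[
v_j=f+Ff+\dots+F^{j-1}f=u-F^ju
\]
satisfy $\|u-v_j\|_1\le C\rho^j$ and $v_j\in CC_1^j\mathcal K$. It follows that
\[
\dist(u,CC_1^jY)\le C\rho^j+CC_1^j\delta.
\]
Take the largest $j\ge0$ with $C_1^j\le\delta^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:explicit}]
We construct the sequence in stages $L=1,2,\dots$. In stage $L$ we append functions $\hat g_a$ one at a time, as long as there is one at distance greater than $e^{-L}$ from the current span. The whole sequence obtained so far is $e^{-L}$-independent. By Lemma \ref{lem:independent} the stage ends with at most $CL^{4N}$ functions in total, and their span $Y$ satisfies $\delta(Y)\le e^{-L}$. The construction involves only $N$ and the centres. Lemma \ref{lem:transfer} gives $\dist(u,Y)\le Ce^{-\theta L}$, which proves Theorem \ref{thm:main}. Theorem \ref{thm:explicit} follows from Lemmas \ref{lem:explicit} and \ref{lem:transfer}.
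\end{proof}

\section{Inexact operator applications and coarsening}\label{sec:inexact}

To obtain an algorithm we replace the integrals \eqref{eq:integrals} by finite sums and remove superfluous Gaussians after each step. An \emph{expansion} is a function given by a finite list $v=\sum_{i=1}^ny_i\hat g_{a^i}$. Its length is $\#v=n$, and we put $\mass(v)=\sum_i|y_i|$. The mass has to be controlled, because it multiplies the error made in each single Gaussian.

Until Section \ref{sec:bits}, an \emph{operation} is an arithmetic operation or a comparison of real numbers, or an evaluation of the square root, the exponential function, or $F_0(s)=\int_0^1e^{-st^2}dt$. All matrix elements between two Gaussians then cost $O(1)$ operations \cite{boys60,singer60}. Indeed, $g_ag_{a'}=g_{a+a'}$ is a multiple of a normal density. The overlap is its total mass, and the kinetic term is a second moment. Under this density $z_e$ has a distribution $(\tau/\pi)^{3/2}e^{-\tau|z-\bar z|^2}dz$, and the mean of $1/r_e$ is $2\sqrt{\tau/\pi}\,F_0(\tau|\bar z|^2)$.

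\subsection{Quadrature for the preconditioner and the potential}

We use the trapezoidal rule in logarithmic variables, as in \cite{bm10,sy17}. Put
\[
S_1(y)=\frac1k\sum_{t\in\Xi_k}te^{-ty},\qquad S_{1/2}(y)=\frac1{k\sqrt\pi}\sum_{b\in\Xi_k}b^{1/2}e^{-by},
\]
and let $Q_k=S_1(P)$ and $V_k=\sum_eq_eS_{1/2}(r_e^2)$.

\begin{lemma}\label{lem:apply}
Let $v$ be an expansion and let $\mu$ lie in a fixed bounded interval. Then $w=Q_k(\mu-V_k)v$ is an expansion which is computed in $O(k^4\#v)$ operations and satisfies
\[
\|w-P^{-1}(\mu-V)v\|_1\le Ce^{-k/2}\|v\|_1,\qquad\#w\le Ck^4\#v,\qquad\mass(w)\le C\mass(v).
\]
\end{lemma}

\begin{proof}
Let $\beta\in\{1/2,1,3/2\}$ and $y>0$. The Fourier transform of $s\mapsto\exp(\beta s-e^s)$ at frequency $\omega$ is Euler's gamma function at $\beta-i\omega$, which is $O(e^{-|\omega|})$. By Poisson summation, the sum $k^{-1}\sum_t(ty)^\beta e^{-ty}$ over all $t=e^{j/k}$, $j\in\mathbb Z$, therefore differs from $\int_0^\infty t^{\beta-1}e^{-t}dt$ by at most $Ce^{-k}$.

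Now let $\beta\in\{1/2,1\}$. The terms with $t<e^{-k}$ contribute at most $C(e^{-k}y)^{1/2}$. By the bound for $\beta+1/2$, those with $t>e^k$ contribute at most $C(e^ky)^{-1/2}$. Hence
\[
0\le y^\beta S_\beta(y)\le C,\qquad|y^\beta S_\beta(y)-1|\le Ce^{-k/2}\big(y^{1/2}+y^{-1/2}\big).
\]
Since $P\ge1$, the case $\beta=1$ shows that $Q_k-P^{-1}:L^2\to H^1$ has norm at most $Ce^{-k/2}$. The case $\beta=1/2$ gives $|V_k|\le C\sum_er_e^{-1}$ and $|V-V_k|\le Ce^{-k/2}\sum_e(1+r_e^{-2})$. By Hardy's inequality, $V_k:H^1\to L^2$ is uniformly bounded, and $V-V_k:H^1\to H^{-1}$ has norm at most $Ce^{-k/2}$. The error bound follows from
\[
w-P^{-1}(\mu-V)v=(Q_k-P^{-1})(\mu-V_k)v+P^{-1}(V-V_k)v.
\]

Each term of $v$ produces $O(k^4)$ terms of the form \eqref{eq:atom}, and the proof of Lemma \ref{lem:heat} gives them explicitly. Their mass is bounded by Riemann sums, in $\log t$ and $\log b$, of the integrals in the proof of Lemma \ref{lem:bounded}. The integrands change by a bounded factor when $\log t$ and $\log b$ change by at most one. So these sums are bounded uniformly in $k$.
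\end{proof}

\subsection{Coarsening of Gaussian expansions}

Selecting numerically independent terms by a Cholesky factorization is an established way to shorten Gaussian expansions \cite{bmy19}. Projection onto the selected terms may increase the mass considerably. We therefore use them only as test functions, and remove terms by the elimination from Carath\'eodory's theorem.

\begin{lemma}\label{lem:coarse}
There is a routine $\mathrm{COARSE}(w,\eta)$ which, for an expansion $w$ and $0<\eta\le1/2$, returns an expansion $\tilde w$ with
\[
\|w-\tilde w\|_1\le2\eta\mass(w),\qquad\mass(\tilde w)\le\mass(w),\qquad\#\tilde w\le C|\log\eta|^{4N}.
\]
It uses $O(\#w\,|\log\eta|^{8N})$ operations.
\end{lemma}

\begin{proof}
Let $w=\sum_iy_i\hat g_{a^i}$ with all $y_i\ne0$. Go through the list and select a Gaussian if its distance from the span of those already selected exceeds $\eta$. The selected functions span a space $Y$ of dimension $d\le C|\log\eta|^{4N}$, by Lemma \ref{lem:independent}. If $\Pi$ is the $H^1$-orthogonal projector onto $Y$, then $\|\hat g_{a^i}-\Pi\hat g_{a^i}\|_1\le\eta$ for all $i$. By updating a Cholesky factor, both the selection and the coordinates $p_i\in\R^d$ of $\Pi\hat g_{a^i}$ are obtained in $O(1+d^2)$ operations per term.

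Go through the list again, and maintain a set of active indices whose vectors $p_i$ are linearly independent. Insert the next index. If this creates a dependence $\sum_i\xi_ip_i=0$, choose the sign of $\xi\ne0$ such that $\sum_i\xi_i\operatorname{sgn}y_i\ge0$. Then $\xi_iy_i>0$ for some $i$. Replace $y$ by $y-s\xi$, where $s=\min\{y_i/\xi_i:\xi_iy_i>0\}$, and delete the indices whose coefficient has become zero. No coefficient changes its sign, so the mass does not increase. The sum $\sum_iy_ip_i$ is unchanged. The dependence was unique up to a factor and an index in its support is deleted, so the remaining vectors are independent. With an updated QR factorization each insertion or deletion costs $O(1+d^2)$ operations.

The result $\tilde w$ has at most $d$ terms and $\Pi\tilde w=\Pi w$. Hence $w-\tilde w=(\mathrm{Id}-\Pi)(w-\tilde w)$, which has norm at most $2\eta\mass(w)$.
\end{proof}

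\subsection{Convergence and cost of PPINVIT}

The two routines combine to the following algorithm. Its only parameter is the integer $k$. It needs neither the spectral gap nor any of the unspecified constants above.

\medskip
\begin{algorithmic}
\STATE $\mathrm{GAUSS\_PPINVIT}(v^0,k)\rightarrow v^k$
\FOR{$j=0,\dots,k-1$}
\STATE $w:=Q_k(\mu(v^j)-V_k)v^j$
\STATE $\tilde w:=\mathcal S\,\mathrm{COARSE}\big(w,\ e^{-k}/(1+\mass(w))\big)$
\STATE $v^{j+1}:=\tilde w/\|\tilde w\|_0$
\ENDFOR
\end{algorithmic}
\medskip

\begin{theorem}\label{thm:algorithm}
Suppose that a bound state exists, and let $\lambda_+$ be the smallest point of the spectrum above $\lambda_1$. Let $v^0\in X$ be an expansion with $\|v^0\|_0=1$ and $\langle Hv^0,v^0\rangle<\lambda_+$. For all sufficiently large $k$ the algorithm returns a normalized expansion $v^k\in X$ of length $O(k^{4N})$ with
\[
0\le\langle Hv^k,v^k\rangle-\lambda_1\le Ce^{-ck},\qquad\dist\big(v^k,X\cap\ker(H-\lambda_1)\big)\le Ce^{-ck}.
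\]
It uses $O(k^{12N+5})$ operations. In particular, accuracy $\varepsilon$ costs $O(|\log\varepsilon|^{12N+5})$ operations.
\end{theorem}

Admissible starting vectors exist, because expansions are dense in $X$. The contraction property used in the proof is a rough form of the convergence theorem in \cite{kn09,rsz11}. We include a short derivation.

\begin{proof}
Put $\mu_1=\lambda_1+\sigma$ and $\mu_+=\lambda_++\sigma$, and fix $\bar\mu$ with $\mu(v^0)<\bar\mu<\mu_+$. Let $v\in X$ satisfy $\|v\|_0=1$ and $\mu=\mu(v)\le\bar\mu$. Consider the exact step $v'=v-z$, where $z=P^{-1}r$ and $r=Av-\mu v$. Both $v$ and $v'$ are bounded in $H^1$ by a constant. From $\langle r,v\rangle=0$ and \eqref{eq:equiv} we get
\[
\langle(A-\mu)v',v'\rangle\le-2\|z\|_P^2+\tfrac54\|z\|_P^2\le-\tfrac9{16}\langle r,A^{-1}r\rangle .
\]
The function $(s-\mu_1)(s-\mu_+)/s$ is nonnegative on the spectrum of $A$. Integrating it against the spectral measure of $v$ gives $\mu_1\mu_+(A^{-1}v,v)\ge\mu_1+\mu_+-\mu$. Hence
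\[
\langle r,A^{-1}r\rangle=\mu^2(A^{-1}v,v)-\mu\ge\frac{\mu(\mu-\mu_1)(\mu_+-\mu)}{\mu_1\mu_+}\ge c(\mu-\mu_1).
\]
Since $\langle Pz,v\rangle=0$, we have $\|v'\|_P\ge\|v\|_P>0$. The two displayed inequalities therefore yield $\mu(v')-\mu_1\le q(\mu-\mu_1)$ with a constant $q\in(0,1)$. Moreover $\|v'\|_0^2\ge\|v'\|_A^2/\mu\ge3/5$ by \eqref{eq:equiv}.

Now let $v=v^j$. Lemmas \ref{lem:apply} and \ref{lem:coarse} and $\mathcal Sv'=v'$ give $\|\tilde w-v'\|_1\le Ce^{-k/2}$. For large $k$ it follows that $\|\tilde w\|_0\ge1/2$ and
\[
\mu(v^{j+1})-\mu_1\le q\big(\mu(v^j)-\mu_1\big)+Ce^{-k/2}.
\]
By induction $\mu(v^j)\le\bar\mu$ for all $j$, and $\mu(v^k)-\mu_1\le C(q^k+e^{-k/2})$. By the spectral theorem, the squared $A$-distance from $v^k$ to the eigenspace is at most $\mu_+(\mu(v^k)-\mu_1)/(\mu_+-\mu_1)$. This proves the error bounds.

Neither $\mathrm{COARSE}$ nor $\mathcal S$ increases the mass, and the normalization at most doubles it. By Lemma \ref{lem:apply} all masses are thus at most $C^{k+1}$, and every tolerance $\eta$ passed to $\mathrm{COARSE}$ satisfies $|\log\eta|\le Ck$. The operator $\mathcal S$ multiplies lengths by at most $N!$. So $\#v^j=O(k^{4N})$ and $\#w=O(k^{4N+4})$. The Rayleigh quotient and the norm cost $O(k^{8N})$ operations, and the coarsening costs $O(k^{12N+4})$. There are $k$ steps.
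\end{proof}

\subsection{Bit complexity}\label{sec:bits}

Gaussian bases are badly conditioned, so an operation count for real numbers does not yet bound the cost in finite precision. The coefficient bound in Lemma \ref{lem:transfer} closes this gap. A real number is \emph{polynomial-time computable} if some Turing machine approximates it within $2^{-p}$ in time polynomial in $p$ \cite{ko91}. The machine may depend on the number.

\begin{theorem}\label{thm:bits}
If the charges and the coordinates of the centres are rational, then every eigenvalue $\lambda_j<\Sigma$ is polynomial-time computable.
\end{theorem}

\begin{proof}
Let $\mathbf A$ and $\mathbf E$ be the Gram matrices of the $(2k^2+1)^m$ functions $\mathcal Sg_a$, $a\in\Xi_k^{\mathcal E}$, with respect to $\langle A\cdot,\cdot\rangle$ and $(\cdot,\cdot)$. Let $\epsilon=2^{-C_2k}$ with a large integer $C_2$, and let $\nu_j$ be the $j$-th largest eigenvalue of
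\[
\mathbf Ey=\nu(\mathbf A+\epsilon I)y .
\]
The max-min principle gives $\nu_j\le1/(\lambda_j+\sigma)$. By Lemmas \ref{lem:explicit} and \ref{lem:transfer}, each of $u_1,\dots,u_j$ is approximated within $Ce^{-ck}$ by a combination whose coefficient vector has norm at most $e^{Ck}$. For large $k$ these $j$ vectors are independent. If $C_2$ is large, their span shows that $\nu_j\ge1/(\lambda_j+\sigma)-Ce^{-ck}$.

Since $\mathbf A+\epsilon I\ge\epsilon I$, symmetric perturbations of $\mathbf A$ and $\mathbf E$ of norm $\epsilon^2$ change all Rayleigh quotients, and hence $\nu_j$, by $O(\epsilon)$. So the entries are needed to $O(k)$ binary places. They are given by fixed formulas in the exponents, as described at the beginning of this section. The matrices $M$ that occur have eigenvalues between $e^{-k}$ and $Ce^k$, so a working precision of $O(k)$ bits suffices. For $s\ge0$, the functions $e^{-s}$ and $F_0(s)$ are evaluated to $p'$ places by their power series if $s\le p'$. For larger $s$ they differ from $0$ and $\frac12\sqrt{\pi/s}$ by at most $e^{-s}$.

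It remains to locate an eigenvalue of a rational symmetric pencil of polynomial size. This is done by bisection, since the inertia of a rational symmetric matrix can be computed exactly in polynomial time. Finally, take $k$ to be a sufficiently large fixed multiple of $p$.
\end{proof}

\section{Lower bounds from the Coulomb cusps}\label{sec:lower}

In this section we show that the exponent in Theorem \ref{thm:main} has the right order in $N$. Write $x=(x',x'')$, where $x'\in\R^N$ collects the first Cartesian coordinates of the electrons and $x''\in\R^{2N}$ the others. Every function \eqref{eq:ecg}, whatever the signs of the entries of $M$, is a product $\varphi(x')\psi(x'')$. We bound from below the number of such products that a cusp requires.

\subsection{Regularity and separation rank}

We use the following form of the cusp condition, see \cite{fhhs05}. Every eigenfunction of \eqref{eq:H} can be written as
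\begin{equation}\label{eq:jastrow}
u=\exp\Big(\sum_e\gamma_er_e\Big)\phi,\qquad\phi\in C^{1,1/2}_{\mathrm{loc}}(\R^{3N}),
\end{equation}
where $\gamma_{ij}=1/4$ and $\gamma_{iR_l}=-Z_l/2$. In particular $u$ is locally Lipschitz. The next lemma measures the rank of a single cusp.

\begin{lemma}\label{lem:cusp}
There is an absolute constant $C_3>0$ such that for each integer $L\ge1$ there are points $t_1,\dots,t_{L^2}\in(0,1]$ for which the matrix
\[
\mathbf G_{ij}=t_i+t_j-\sqrt{t_i^2+t_j^2}
\]
has smallest eigenvalue at least $e^{-C_3L}$.
\end{lemma}

\begin{proof}
Let $\tau_i=e^{-L+i/L}$ for $0\le i\le L^2$, and $t_i=\sqrt{\tau_i-\tau_0}$. We have $\sqrt s=(4\pi)^{-1/2}\int_0^\infty(1-e^{-bs})b^{-3/2}db$ and $b^{-3/2}\ge\tau_0^{3/2}e^{-2\tau_0b}$. Therefore
\[
\sqrt{4\pi}\,y^T\mathbf Gy=\int_0^\infty\Big(\sum_iy_i(1-e^{-bt_i^2})\Big)^2\frac{db}{b^{3/2}}
\ge\tau_0^{3/2}\int_0^\infty\Big(\sum_iy_i(e^{-\tau_0b}-e^{-\tau_ib})\Big)^2db.
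\]
By Cauchy's determinant formula, the distance in $L^2(0,\infty)$ from $e^{-\tau_ib}$ to the span of the other exponentials is
\[
\frac1{\sqrt{2\tau_i}}\prod_{j\ne i}\frac{|\tau_i-\tau_j|}{\tau_i+\tau_j}
\ge\frac1{\sqrt2}\prod_{j\ge1}\tanh^2\frac j{2L}
\ge\frac1{\sqrt2}\exp\Big(4L\int_0^\infty\log\tanh s\,ds\Big).
\]
The last integral is finite. Hence $y^T\mathbf Gy\ge e^{-CL}\max_iy_i^2\ge e^{-CL}L^{-2}|y|^2$.
\end{proof}

We say that a configuration $x^0$ has \emph{$\nu$ separate collisions} if exactly $\nu$ of the distances $r_e(x^0)$ with $q_e\ne0$ vanish, and no electron belongs to two of these pairs.

\begin{theorem}\label{thm:lower}
Let $u$ be a bound state that does not vanish at some configuration with $\nu\ge1$ separate collisions. Then every sum $v$ of $n\ge1$ products $\varphi(x')\psi(x'')$ of $L^2$ functions, and in particular every linear combination of $n$ functions \eqref{eq:ecg}, satisfies
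\[
\|u-v\|_0\ge c\exp\big(-C\,n^{1/(2\nu)}\big).
\]
\end{theorem}

\begin{proof}
Let $x^0$ be the configuration. Choose one electron from the $l$-th colliding pair and displace it by $(w_l,0)$, where $w_l\in\R^2$ is small. Let $f(w_1,\dots,w_\nu)$ be the resulting value of $u$. By \eqref{eq:jastrow}, $f$ is the product of $\exp(\sum_l\gamma_l|w_l|)$, with all $\gamma_l\ne0$, and a $C^{1,1/2}$ function. Hence, uniformly in the other variables,
\[
f=(1+\gamma_l|w_l|)\,f|_{w_l=0}+(\text{a term linear in }w_l)+O(|w_l|^{3/2}).
\]

Let $L$ be a large integer, $h=e^{-\nu C_3L}$ and $h_l=h^{3^l}$. For a function $F$ of $w_l$ put
\[
D_l^{ij}F=F(h_lt_i,h_lt_j)-F(h_lt_i,0)-F(0,h_lt_j)+F(0,0).
\]
This difference annihilates affine functions, so
\[
D_l^{ij}f=-\gamma_lh_l\mathbf G_{ij}\,f|_{w_l=0}+O(h_l^{3/2}).
\]
We apply this for $l=\nu,\nu-1,\dots,1$ in turn. The error made at step $l$ is $O(h_l^{3/2}h_{l+1}\cdots h_\nu)$, and $h_l^{1/2}=h^{3/2}h_1\cdots h_{l-1}$. We obtain
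\[
\frac{D_1^{i_1j_1}\cdots D_\nu^{i_\nu j_\nu}f}{h_1\cdots h_\nu}=u(x^0)\prod_{l=1}^\nu\big(-\gamma_l\mathbf G_{i_lj_l}\big)+O(h^{3/2}).
\]
Let $\mathbf D(u)$ be the matrix of order $L^{2\nu}$ formed by the numerators, with rows $(i_1,\dots,i_\nu)$ and columns $(j_1,\dots,j_\nu)$. The main term is a nonzero multiple of $\mathbf G^{\otimes\nu}$, whose smallest eigenvalue is at least $h$. The remainder has norm $O(L^{2\nu}h^{3/2})=o(h)$. So for large $L$ the smallest singular value of $\mathbf D(u)$ is at least $e^{-C_4L}$, for a constant $C_4>0$.

Let $v_\rho$ be the convolution of $v$ with a smooth product mollifier of width $\rho$. It is a sum of $n$ products of continuous functions of $x'$ and of $x''$. The row index of $\mathbf D$ only affects $x'$, and the column index only affects $x''$. Thus $\mathbf D(v_\rho)$ has rank at most $n$. Near $x^0$ we have $|u-v_\rho|\le C\rho+C\rho^{-3N/2}\|u-v\|_0$. If $L^{2\nu}>n$, it follows that
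\[
e^{-C_4L}\le\|\mathbf D(u)-\mathbf D(v_\rho)\|\le CL^{2\nu}\big(\rho+\rho^{-3N/2}\|u-v\|_0\big).
\]
Choose $\rho=e^{-2C_4L}$ and $L=\lfloor n^{1/(2\nu)}\rfloor+L_0$ with a large fixed $L_0$.
\end{proof}

\subsection{Examples}

Let the molecule be neutral and let $\Gamma$ be trivial. The ground state is then a bound state and is simple and nonnegative \cite{zhislin60,rs78}. It is therefore invariant under $\mathcal O$, and it is positive everywhere by the Harnack inequality of \cite{as82}. Let the electrons collide in pairs at distinct points away from the nuclei, and for odd $N$ put the remaining one on a nucleus. This gives $\nu=\lceil N/2\rceil$. By Theorems \ref{thm:main} and \ref{thm:lower}, the least number $n(\varepsilon)$ of correlated Gaussians that achieves a small $H^1$ error $\varepsilon$ satisfies
\[
c\,|\log\varepsilon|^N\le n(\varepsilon)\le C\,|\log\varepsilon|^{4N}.
\]

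For two electrons of opposite spin $\Gamma$ is trivial, so the physical ground states are covered. For helium no additional centres are needed and $m=3$. Theorem \ref{thm:explicit}(i) improves the upper bound, and $n(\varepsilon)$ lies between the orders $|\log\varepsilon|^2$ and $|\log\varepsilon|^6$. For the hydrogen molecule one electron can sit on each nucleus, so $\nu=2$, and $n(\varepsilon)$ lies between the orders $|\log\varepsilon|^4$ and $|\log\varepsilon|^8$. Thus the rate $\exp(-c\sqrt n)$ of the hydrogen atom is already impossible for the hydrogen molecule.

For states subject to a nontrivial Pauli constraint the upper bounds hold as stated, but we have not verified the nonvanishing hypothesis of Theorem \ref{thm:lower}. The exact power of $|\log\varepsilon|$ for $N\ge2$ also remains open.

\end{document}
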